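\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\T}{\intercal}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Rigidity of Rank-One Equivalence in Multilinear Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

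\begin{abstract}
Morsi and Rahman [arXiv:2609.06971] recently showed, under an analyticity hypothesis, that symmetric tensor factorization of fixed rank and even order has the same limiting free entropy as its rank-one counterpart. We determine exactly which models have this property. We consider all homogeneous multilinear maps of degree $p\ge2$ in i.i.d.\ centered, bounded variables, observed in Gaussian noise at a fixed power. To each map we attach a number $\delta$, computed from the singular values of its flattenings. We prove that the Bayes-optimal free entropy is never below the rank-one value and exceeds it by at most a power of $\delta$. At or above the rank-one threshold, it also exceeds it by at least a power of $\delta$. The constants depend neither on the map nor on its dimensions. Rank-one equivalence is therefore rigid. If it holds for one prior at one signal-to-noise ratio at or above the threshold, or if nothing can be estimated below that threshold, then it holds for all such priors at all signal-to-noise ratios. Computing $\delta$ gives necessary and sufficient conditions for symmetric tensor factorization of any rank, for symmetric Tucker models of sublinear rank, and for tensor networks.
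\end{abstract}

\section{Introduction}
The spiked tensor model of Montanari and Richard \cite{tensorPCA} is the basic example of a factorization problem: a structured array is built from unknown factors and observed in noise. At rank one, its information-theoretic limits are given by a scalar variational formula \cite{LelargeMiolane,spikedtensor,ai}. The same formula has since appeared in models that look considerably richer. This raises the question of what is responsible for it, and of what a model must do to behave differently.

We study this question for the \textit{order-$p$ multilinear model}. The signal $X\in\R^n$ has i.i.d.\ entries with law $\pP_X$, and the data are
\begin{equation}\label{model}
Y=\sqrt{\lambda}\,T(X)+Z,\qquad T(x)=\sum_{a\subseteq[n],\,|a|=p}t_a\prod_{i\in a}x_i .
\end{equation}
Here the vectors $t_a\in\R^d$ are known and arbitrary, $Z\sim\mathcal N(0,I_d)$, and $\lambda\ge0$ is the signal-to-noise ratio (SNR). We take $\pP_X$ centered with unit variance and fix the power by requiring $\E|T(X)|^2=\sum_a|t_a|^2=n/p$. For example, write $n=NM$ and view $X$ as an $N\times M$ matrix. A symmetric \textit{core} $G\in(\R^M)^{\otimes p}$ with $\|G\|_\Fr^2=M$ then defines the Tucker model
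\begin{equation}\label{tucker}
T(X)_{i_1\cdots i_p}=\tbinom{N-1}{p-1}^{-1/2}\sum_{j_1,\ldots,j_p=1}^MG_{j_1\cdots j_p}X_{i_1j_1}\cdots X_{i_pj_p},\qquad 1\le i_1<\cdots<i_p\le N.
\end{equation}
The \textit{diagonal core}, with $G_{j\cdots j}=1$ and all other entries zero, gives rank-$M$ symmetric tensor factorization. Tensor networks and partially observed tensors are also of the form \eqref{model}.

In the Bayes-optimal setting, the quantity of interest is the \textit{free entropy}
\begin{equation}\label{free}
F_T(\lambda):=\frac1n\E\ln\int e^{\sqrt\lambda\langle Y,T(x)\rangle-\frac\lambda2|T(x)|^2}\,d\pP_X^{\otimes n}(x)=\frac{\lambda}{2p}-\frac1nI(X;Y).
\end{equation}
For $x_0\sim\pP_X$ and $z\sim\mathcal N(0,1)$, let $\psi(r):=r/2-I(x_0;\sqrt r\,x_0+z)$. The \textit{rank-one formula} is
\begin{equation}\label{RS}
\phi(\lambda):=\max_{s\in[0,1]}F^{\rm RS}(s,\lambda),\qquad F^{\rm RS}(s,\lambda):=\psi(\lambda s^{p-1})-\frac{\lambda(p-1)}{2p}s^p .
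\end{equation}
It is the large $N$ limit of $F_T(\lambda)$ in \eqref{tucker} when $M=1$. The function $\phi$ vanishes up to a threshold $\lambda_c\in(0,\infty)$, which depends on $p$ and $\pP_X$, and is positive beyond it.

For fixed $M$, the limiting free entropy is given by a variational problem over $M\times M$ matrices. This was shown for the diagonal core and even $p$ in \cite{LBM}, for all cores by Chen, Mourrat and Xia \cite{CMX}, and for general finite-rank interactions by Rossetti and Reeves \cite{RR}; see also \cite{CHL} for the detection threshold with several spikes. For $p=2$, Reeves \cite{reeves} allowed $M={\rm o}(N^{1/20})$. Barbier, Ko and Rahman \cite{BKR26} then reduced the matrix problem to \eqref{RS} for $M={\rm o}(\sqrt{\ln N})$, and the same answer was predicted for $M={\rm o}(N)$ in \cite{PBM}. Morsi and Rahman \cite{MR26} obtained the reduction for even $p$ and fixed $M$, and suggested that it persists for $M={\rm o}((\ln N)^{1/p})$. Both reductions assume that the variational problem has at most one phase transition, at a location independent of the rank. Morsi and Rahman conclude that richer behavior requires more structured models.

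These results give sufficient conditions within particular families. Our aim is a condition that is necessary as well as sufficient, for every map of the form \eqref{model}. We show that the rank-one model has asymptotically the largest mutual information in this class, and we identify all models that come close to it.

\section{Outline and summary of results}
We write $\|\cdot\|_\op$, $\|\cdot\|_\Fr$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. The Ky Fan norm $\|\cdot\|_{(n)}$ is the sum of the $n$ largest singular values. It is bounded by each of $\|\cdot\|_1$, $\sqrt n\|\cdot\|_\Fr$ and $n\|\cdot\|_\op$.

Add to \eqref{model} the observation $\sqrt QX+Z'$, where $Q\succeq0$ is an $n\times n$ matrix and $Z'$ is independent standard Gaussian noise. Let $\langle\cdot\rangle$ be the posterior average given both observations, and set
\[
\cF(\lambda,Q):=\frac{\lambda n}{2p}+\frac12\Tr Q-I(X;Y,\sqrt QX+Z'),\qquad S(\lambda,Q):=\E\langle x\rangle\langle x\rangle^\T .
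\]
Thus $\cF(\lambda,0)=nF_T(\lambda)$, $\cF(0,rI)=n\psi(r)$ and $0\preceq S\preceq I$. We begin with some basic facts.

\begin{lemma}\label{basic}
Let $\pP_X$ be centered, with unit variance and bounded support.
\begin{enumerate}
\item The function $\cF$ is continuously differentiable and jointly convex, with $\partial_\lambda\cF=\frac12\E|\langle T(x)\rangle|^2$ and $\nabla_Q\cF=\frac12S$. The matrix $S$ is nondecreasing in $Q$ for the order $\preceq$ \cite{payaro,RPD}.
\item The function $\psi$ is smooth on $[0,\infty)$. Let $m$ and $v$ be the posterior mean and variance of $x_0$ given $\sqrt r\,x_0+z$. Then $q(r):=2\psi'(r)=\E m^2=1-\E v<1$ and $q'(r)=\E v^2$ \cite{GWSV}.
\item If $Q$ has eigenvalues $r_1,\ldots,r_n$, then $\cF(0,Q)\le\sum_i\psi(r_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only point 3) needs proof. Let $Q_t$ be obtained from $Q$ by replacing each eigenvalue $r_i$ by $\min\{r_i,t\}$. Then $S(0,Q_t)\preceq S(0,tI)=q(t)I$, so $\frac{d}{dt}\cF(0,Q_t)\le\frac12q(t)\,\#\{i:r_i>t\}$ for almost every $t$. Integrate over $t\ge0$.
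\end{proof}

Point 3) takes the place of the worst-noise inequalities of \cite{BKR26}. For convolution channels, this comparison was studied in \cite{CSW}.

Let $\nabla^kT(x)$ be the $d\times n^k$ matrix of partial derivatives of order $k$, and put
\[
\Gamma_k=\Gamma_k(T):=\E\big[\nabla^kT(X)^\T\nabla^kT(X)\big],\qquad 1\le k\le p.
\]
Up to a constant, $\Gamma_k$ is the Gram matrix of the flattening of $(t_a)$ that separates $k$ inputs from everything else. It does not depend on the prior, and $\Tr\Gamma_k=n(p-1)!/(p-k)!$. We define the \textit{defect} of $T$ by
\begin{equation}\label{defect}
\delta(T):=\frac1n\|\Gamma_1-I\|_1+\frac1n\sum_{k=2}^p\|\Gamma_k\|_{(n)} .
\end{equation}
It is bounded by a constant depending only on $p$. The first term is small when the power is shared evenly among the directions of $\R^n$. The second is small when, for each $k\ge2$, no $n$ directions of $(\R^n)^{\otimes k}$ carry a noticeable fraction of the power. Our main result says that $\delta(T)$ measures the distance from the rank-one formula.

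\begin{theorem}\label{main}
Fix $p\ge2$ and $\lambda\ge0$, and assume the following:
\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*)]
\item\label{H1} The entries of $X$ are i.i.d., and $\pP_X$ is centered, has unit variance, and is supported in $[-D,D]$ for some $D<\infty$.
\item\label{H2} The map $T$ has the form \eqref{model}, with $\sum_a|t_a|^2=n/p$.
\end{enumerate}
There are constants $C,c,\kappa>0$, depending only on $p$, $\pP_X$ and $\lambda$, such that for all $n$, $d$ and $T$,
\begin{equation}\label{upper}
0\le F_T(\lambda)-\phi(\lambda)\le C\,\delta(T)^\kappa .
\end{equation}
If $\lambda\ge\lambda_c$, then also
\begin{equation}\label{lower}
F_T(\lambda)-\phi(\lambda)\ge c\,\delta(T)^{\theta},
\end{equation}
where $\theta=4$, except that $\theta=12$ when $p=2$ and $\lambda=\lambda_c=1$.
\end{theorem}

\begin{corollary}\label{rigid}
Fix $p\ge2$. Along any sequence of maps satisfying \ref{H2}, the following statements are equivalent. All priors are understood to satisfy \ref{H1}.
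\begin{enumerate}[label=\upshape(\alph*)]
\item $\delta(T)\to0$.
\item For every prior and every $\lambda\ge0$, $F_T(\lambda)\to\phi(\lambda)$.
\item For some prior and some $\lambda\ge\lambda_c$, $F_T(\lambda)\to\phi(\lambda)$.
\item For some prior, estimation is impossible below the rank-one threshold: $\frac1n\E|\E[T(X)\mid Y]|^2\to0$ for all $\lambda<\lambda_c$.
\end{enumerate}
When they hold, $\frac pn\E|T(X)-\E[T(X)\mid Y]|^2\to1-s^*(\lambda)^p$ at every $\lambda>0$ where $\phi$ is differentiable, with $s^*(\lambda)$ the maximizer in \eqref{RS}.
\end{corollary}

\begin{remark}
The restriction $\lambda\ge\lambda_c$ cannot be removed. Take two independent rank-one models of equal size, with powers multiplied by $1+\epsilon$ and $1-\epsilon$. Their joint defect stays away from zero, while their free entropy tends to zero whenever $(1+\epsilon)\lambda<\lambda_c$.
\end{remark}

The defect is often easy to compute. For a core $G$, let $G_k$ be the $M^k\times M^k$ matrix obtained by contracting two copies of $G$ along $p-k$ indices. By a \textit{tensor network} we mean a normalized contraction of $p$ unknown arrays, called factors, whose entries together form $X$. Each index is either an output index or is summed over. An index may be shared by any number of factors, and a summed index is shared by at least two. For a set $A$ of factors, let $n_A$ be the number of entries of their partial contraction. This is the product of the ranges of those indices that occur in $A$ and are either output indices or also occur outside $A$. In particular, a factor $f$ has $n_{\{f\}}$ entries.

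\begin{proposition}\label{examples}
The following hold, with implied constants depending only on $p$.
\begin{enumerate}
\item For the Tucker model \eqref{tucker}, $\delta(T)=\|G_1-I_M\|_1/M+{\rm O}(M/N)$.
\item For the diagonal core, $\delta(T)=(p-1)!\min\{1,NM/\binom Np\}+{\rm O}(1/N)$.
\item For a tensor network, $\delta(T)\asymp\sum_f|n_{\{f\}}/n-1/p|+\sum_{|A|\ge2}\min\{1,n/n_A\}$.
\end{enumerate}
\end{proposition}

This is proved in Appendix \ref{A2}. Combined with Corollary \ref{rigid}, it gives three exact criteria. A fixed core is equivalent to rank one as $N\to\infty$ if and only if $G_1=I_M$, and every other core has a strictly smaller estimation threshold. The diagonal core is equivalent to rank one if and only if $M={\rm o}(N^{p-1})$. A network with factors of equal size is equivalent to rank one if and only if every contraction of two or more factors has far more entries than a single factor.

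\begin{remark}
The model of \cite{MR26} also reveals the entries with repeated indices and replaces $\binom{N-1}{p-1}$ by $N^{p-1}/(p-1)!$. The additional entries have total variance ${\rm O}(M)$, so these changes alter $I(X;Y)/(NM)$ by ${\rm O}(1/N)$. The second criterion therefore applies to the mutual information of that model. It covers odd and even $p$ and needs neither hypothesis (H3) nor hypothesis (H4) of \cite{MR26}.
\end{remark}

The proof of Theorem \ref{main} compares the convex function $\cF$ with its tangent planes. The role of this convexity in inference was brought out in \cite{CMX}. The tangent plane at $(0,rI)$ gives $F_T\ge\phi$. If this bound is nearly attained, then $\cF$ is nearly affine on the segment from $(0,rI)$ to $(\lambda,0)$. Near the first endpoint the posterior is close to a product measure. There we bound the deviation from the tangent plane below in terms of $\delta(T)^2$, which yields \eqref{lower}.

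For the upper bound in \eqref{upper}, we use a tangent plane near the other endpoint. This requires an expression for $\partial_\lambda\cF$ in terms of $S$. For $\Sigma\succeq0$, define
\[
H(\Sigma):=\frac1{p!}\Tr\big(\Gamma_p\Sigma^{\otimes p}\big),\qquad\text{so that } H(I)=n/p.
\]

\begin{proposition}\label{closure}
Assume \ref{H1} and \ref{H2}. There exists $u\in[0,C\delta(T)^\kappa]$ such that
\[
\big|2\,\partial_\lambda\cF(\lambda,uI)-H\big(S(\lambda,uI)\big)\big|\le Cn\,\delta(T)^\kappa .
\]
\end{proposition}

Since $T$ is arbitrary, there is no overlap matrix of small dimension whose concentration would prove this. Instead, we remove one variable at a time from $T$, using very noisy copies of two replicas. The idea of replacing a gradient by a proxy that carries little information comes from the low-complexity theory of \cite{CD,eldan}. The perturbation by side information is standard; see \cite{pinning,barbier}. The second term of \eqref{defect} is a relative of the mean-field condition of \cite{BM} and of the contraction norms in \cite{NP}.

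From now on, \ref{H1} and \ref{H2} are in force and $\delta=\delta(T)$. The positive constants $C,c,\kappa$ may change from line to line, but depend only on $p$, $\pP_X$ and $\lambda$.

\section{Properties of replicas}\label{s3}
Proposition \ref{closure} is trivial if $\delta\ge1$, so we assume $\delta<1$ in this section. Let $\sigma\ge1$ be a parameter. The symbol $\err$ denotes any quantity bounded in absolute value by $C\sigma^C\delta^\kappa$. Sums and square roots of such quantities are of the same type.

We use two standard tools. First, if $z$ is a standard Gaussian vector independent of $\omega$, then
\begin{equation}\label{cap}
I(\omega;\omega+\sigma z)\le\frac{\E|\omega|^2}{2\sigma^2},
\end{equation}
and the same holds conditionally on any variable that is, jointly with $\omega$, independent of $z$. Second, we use the transport inequalities of Marton \cite{marton} and Talagrand \cite{talagrand}. A law at relative entropy $\mathcal K$ from a product of $n$ measures can be coupled to that product with mean Hamming distance at most $\sqrt{n\mathcal K/2}$. A law at relative entropy $\mathcal K$ from a standard Gaussian can be coupled to it with mean squared distance at most $2\mathcal K$.

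These give the following fact. Let $Z$ be standard Gaussian, of any dimension and independent of $X$, and suppose that $I(X,Z;\xi)\le n/\sigma^2$. Then there is a copy $(X^*,Z^*)$ of $(X,Z)$, independent of $\xi$, with
\begin{equation}\label{transport}
\E|X-X^*|^2\le4D^2n/\sigma,\qquad\E|Z-Z^*|^2\le2n/\sigma^2 .
\end{equation}
Indeed, couple the law of $X$ given $\xi$ with $\pP_X^{\otimes n}$, and the law of $Z$ given $(X,\xi)$ with the Gaussian. Draw $X^*$ and $(Z,Z^*)$ independently given $(X,\xi)$.

Call a homogeneous multilinear map $U$ of degree $\ell\in[p]$ \textit{dominated} if $\Gamma_k(U)\preceq p!\,\Gamma_k(T)$ for all $k\in[\ell]$. Such a map has $\E\|\nabla^kU(X)\|_\Fr^2\le Cn$ for $0\le k\le\ell$. For $0\preceq\Sigma\preceq I$, orthogonality of monomials gives
\[
\Gamma_k(\nabla U\,\Sigma^{1/2})\preceq\Gamma_k(\nabla U)=(\ell-k)\Gamma_k(U),
\]
where matrix-valued maps are regarded as vector-valued. Hence $\nabla^kT\,(\Sigma^{1/2})^{\otimes k}$ is dominated for $0\le k<p$. The next lemma is proved in Appendix \ref{A1}.

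\begin{lemma}\label{deriv}
Let $U$ be dominated, of degree $\ell$. Then:
\begin{enumerate}
\item $\E\|\nabla^kU(X)\nabla^kU(X)^\T\|_{(n)}\le\err n$ for $2\le k\le\ell$.
\item There is a matrix-valued function $\bar J$ with $\|\bar J\|_\op\le C$ and $\E\|\nabla U(X)-\bar J(X)\|_\Fr^2\le\err n$.
\end{enumerate}
\end{lemma}

Now let $(X,X')$ be any coupling of $\pP_X^{\otimes n}$ with itself. Let $\tilde X=X+\sigma z$ and $\tilde X'=X'+\sigma z'$, where $z,z'$ are independent standard Gaussian vectors. For a deterministic matrix $0\preceq\Sigma\preceq I$, set
\[
\Delta(\Sigma):=\frac1n\E\big\|\E[XX'^\T\mid\tilde X,\tilde X']-\Sigma\big\|_1 .
\]

\begin{lemma}\label{wick}
For every such coupling and every such $\Sigma$,
\[
\big|\E\langle T(X),T(X')\rangle-H(\Sigma)\big|\le n\big(C/\sigma+C\Delta(\Sigma)+\err\big).
\]
\end{lemma}
\begin{proof}
Let $U$ be dominated of degree $\ell$, and write $J=\nabla U$. It suffices to prove
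\begin{equation}\label{step}
\Big|\E\langle U(X),U(X')\rangle-\frac1\ell\,\E\langle J(X)\Sigma^{1/2},J(X')\Sigma^{1/2}\rangle\Big|\le n\big(C/\sigma+C\Delta(\Sigma)+\err\big),
\end{equation}
since $p$ applications lead from $T$ to $\frac1{p!}\|\nabla^pT\,(\Sigma^{1/2})^{\otimes p}\|_\Fr^2=H(\Sigma)$.

Let $P$ be the projection onto a uniformly random subset of the coordinates, independent of everything else. Put $P^\perp=I-P$ and
\[
K(x):=\frac{2^\ell}{\ell}J(P^\perp x)P,\qquad\bar K:=\frac{2^\ell}{\ell}\E[\bar J(X)\mid P,P^\perp X]\,P .
\]
Each monomial of $\partial_iU$ involves $\ell-1$ variables other than $x_i$. Averaging over $P$ therefore gives $\E_PK(x)=J(x)/\ell$ and $\E_PK(x)x=U(x)$. By multilinearity, $\nabla^kU(P^\perp X)=\E[\nabla^kU(X)\mid P,P^\perp X]$. Thus Lemma \ref{deriv} gives $\|\bar K\|_\op\le C$ and $\E\|K(X)-\bar K\|_\Fr^2\le\err n$. Given $(P,P^\perp X)$, the vector $PX$ has second moment matrix $P$. Hence $\E|(K(X)-\bar K)X|^2\le\err n$, and
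\begin{equation}\label{first}
\E\langle U(X),U(X')\rangle=\E\langle\bar KX,U(X')\rangle+\err n .
\end{equation}

We next show that the $n\times n$ matrix $A_0:=K(X)^\T J(X')$ is almost determined by the noisy copies. Let $L$ and $L'$ be matrices with $n$ columns, with $L$ fixed and $L'$ random, and let $R=\E L'L'^\T$. Then
\begin{equation}\label{nuc}
\E\|L^\T L'\|_1\le2\|L\|_\Fr\|R\|_{(n)}^{1/2}.
\end{equation}
To see this, let $\Pi$ project onto the top $n$ eigenvectors of $R$. Use $\|L^\T\Pi L'\|_1\le\|L\|_\Fr\|\Pi L'\|_\Fr$ and $\|L^\T\Pi^\perp L'\|_1\le\sqrt n\|L^\T\Pi^\perp L'\|_\Fr$, together with $\Tr\Pi R=\|R\|_{(n)}$ and $\|\Pi^\perp R\|_\op\le\|R\|_{(n)}/n$.

The terms of the Taylor expansion of $J(x+\sigma z)$ are orthogonal in $z$, so
\[
\E_z\big(J(x+\sigma z)-J(x)\big)\big(J(x+\sigma z)-J(x)\big)^\T=\sum_{k=2}^\ell\frac{\sigma^{2k-2}}{(k-1)!}\nabla^kU(x)\nabla^kU(x)^\T .
\]
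The corresponding matrix for $K$ is at most a constant times the right-hand side evaluated at $P^\perp x$. At both $X'$ and $P^\perp X$, the right-hand side has expected Ky Fan norm at most $\err n$. This follows from Lemma \ref{deriv} and the convexity of $L\mapsto\|LL^\T\|_{(n)}$. Set $\tilde A:=K(\tilde X)^\T J(\tilde X')$ and write
\[
\tilde A-A_0=K(\tilde X)^\T\big(J(\tilde X')-J(X')\big)+\big(K(\tilde X)-K(X)\big)^\T J(X').
\]
Apply \eqref{nuc} with respect to $z'$ in the first term and $z$ in the second. As $\E\|K(\tilde X)\|_\Fr^2\le C\sigma^{2\ell}n$, we get $\E\|\tilde A-A_0\|_1\le\err n$.

The bounded matrix $\bar A:=\bar K^\T\bar J(X')$ satisfies $\E\|\bar A-A_0\|_1\le\err n$, by the Cauchy--Schwarz inequality. Define
\[
A:=\E[\bar A\mid P,\tilde X,\tilde X'].
\]
Then $\|A\|_\op\le C$ and $A=PA$. Since $\tilde A$ is a function of $(P,\tilde X,\tilde X')$, we have $\E\|\bar A-A\|_1\le2\E\|\bar A-\tilde A\|_1\le\err n$. Using $\|\cdot\|_\Fr^2\le\|\cdot\|_\op\|\cdot\|_1$, we conclude that
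\begin{equation}\label{Aclose}
\E\|\bar K^\T J(X')-A\|_\Fr^2\le\err n,\qquad\Big\|\E A-\frac1\ell\E J(X)^\T J(X')\Big\|_1\le\err n .
\end{equation}

Take a third noisy copy $W=X'+\sigma z''$ and put $\zeta:=\bar K^\T U(W)-AW$. Its mean over $z''$ is $\bar K^\T U(X')-AX'$, and Taylor expansion gives
\[
\E|\zeta|^2=\E|\bar K^\T U(X')-AX'|^2+\sigma^2\E\|\bar K^\T J(X')-A\|_\Fr^2+\sum_{k=2}^\ell\frac{\sigma^{2k}}{k!}\E\|\bar K^\T\nabla^kU(X')\|_\Fr^2 .
\]
The first term is at most $Cn$, and the second is at most $\err n$ by \eqref{Aclose}. The sum is at most $\err n$ by Lemma \ref{deriv}, because $\bar K$ is bounded and has rank at most $n$. Thus $\E|\zeta|^2\le(C+\err)n$, with $C$ independent of $\sigma$.

The vector $\zeta=P\zeta$ is a function of $\mathcal G:=(P,P^\perp X,\tilde X,\tilde X',W)$. By Hoeffding's lemma and the variational formula for entropy, a law at relative entropy $\mathcal K$ from a product of copies of $\pP_X$ has a mean of squared norm at most $2D^2\mathcal K$. With \eqref{cap} applied to $\omega=(X,X',X')$, this gives
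\[
\E\big|\E[PX\mid\mathcal G]\big|^2\le2D^2\,I(PX;\tilde X,\tilde X',W\mid P,P^\perp X)\le3D^2n/\sigma^2 .
\]
Therefore
\[
\big|\E\langle\bar KX,U(X')\rangle-\E X^\T AX'\big|=|\E X^\T\zeta|\le n(C/\sigma+\err).
\]
Finally, $|\E X^\T AX'-\langle\E A,\Sigma\rangle|\le Cn\Delta(\Sigma)$ by the definition of $\Delta$. Together with \eqref{first} and \eqref{Aclose}, this proves \eqref{step}.
\end{proof}

The map $T$ need not have a bounded Lipschitz constant. Lemma \ref{wick} supplies a substitute.

\begin{lemma}\label{cont}
If $X,X'\sim\pP_X^{\otimes n}$ and $\E|X-X'|^2\le4D^2n/\sigma$, then $\E|T(X)-T(X')|^2\le n(C\sigma^{-1/2}+\err)$.
\end{lemma}
\begin{proof}
By \eqref{cap}, the pair $\xi=(\tilde X,\tilde X')$ satisfies $I(X;\xi)\le n/\sigma^2$. Take $X^*$ as in \eqref{transport}. Then $\E[X^*X^{*\T}\mid\xi]=I$, so
\[
n\Delta(I)\le\E\|XX'^\T-X^*X^{*\T}\|_1\le Cn\sigma^{-1/2}.
\]
Since $\E|T(X)-T(X')|^2=2H(I)-2\E\langle T(X),T(X')\rangle$, the claim follows from Lemma \ref{wick}.
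\end{proof}

We now turn to posterior replicas. Write $Y_u=(Y,\sqrt uX+Z')$ and $S_u=S(\lambda,uI)$. Let $X'$ be drawn from the posterior given $Y_u$, conditionally independently of $X$.

\begin{lemma}\label{conc}
There is $u\in[0,2\sigma^{-1/10}]$ for which this coupling satisfies $\Delta(S_u)\le C\sigma^{-1/20}+\err$.
\end{lemma}
\begin{proof}
Let $j=\lfloor\sigma^{1/10}\rfloor$ and $\tau=j^{-2}$, so that $\sigma^{-1/5}\le\tau\le4\sigma^{-1/5}$. The function $u\mapsto\Tr S_u$ is nondecreasing with values in $[0,n]$. Hence some $u\in\{0,\tau,\ldots,(j-1)\tau\}$ has
\begin{equation}\label{pigeon}
\Tr(S_{u+\tau}-S_u)\le n\sqrt\tau .
\end{equation}
Put $\xi=(\tilde X,\tilde X')$ and $m=\E[X\mid Y_u]$. By duality, we must bound $\E X^\T AX'-\E\langle A,S_u\rangle$ from above for every $A=A(\xi)$ with $\|A\|_\op\le1$.

Given $Y_u$, the pairs $(X,\tilde X)$ and $(X',\tilde X')$ are independent. So $\E X^\T AX'=\E\tilde m^\T A\tilde m'$, where $\tilde m=\E[X\mid Y_u,\tilde X]$ and $\tilde m'=\E[X'\mid Y_u,\tilde X']$. Observing $\tilde X$ raises $u$ by $\sigma^{-2}\le\tau$, so $\E|\tilde m-m|^2\le n\sqrt\tau$ by \eqref{pigeon}. Thus
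\begin{equation}\label{thermal}
|\E X^\T AX'-\E m^\T Am|\le2n\tau^{1/4}.
\end{equation}

It remains to bound $\E m^\T Am-\E\langle A,S_u\rangle$. Replacing $A$ by $(2I+A+A^\T)/4$ halves this quantity, so we may assume $0\preceq A\preceq I$. The quantity depends only on the joint law of $(Y_u,\xi)$. We may therefore redraw $\xi$ from its law given $Y_u$, conditionally independently of $(X,Z,Z')$. Then $I(X,Z,Z';\xi)=I(Y_u;\xi)\le n/\sigma^2$ by \eqref{cap}.

Add the observation $W=\sqrt{\tau A}\,X+Z''$, with fresh Gaussian noise $Z''$. Define
\[
\Psi_A(x):=\big(\sqrt\lambda\,T(x),\sqrt u\,x,\sqrt{\tau A}\,x\big),\qquad L_A(y,w):=\ln\int e^{\langle(y,w),\Psi_A(x)\rangle-\frac12|\Psi_A(x)|^2}\,d\pP_X^{\otimes n}(x).
\]
The function $L_0$ does not depend on $w$, and $\E L_0(Y_u)=\cF(\lambda,uI)$. Given $(Y_u,\xi)$, the difference $L_A(Y_u,W)-L_0(Y_u)$ is the log-density of $W$ with respect to the standard Gaussian. Its conditional mean is a relative entropy, which is at least half the squared norm of the conditional mean of $W$. Therefore
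\begin{equation}\label{q1}
\frac\tau2\,\E m^\T Am\le\E L_A(Y_u,W)-\cF(\lambda,uI).
\end{equation}

Use \eqref{transport} to construct a copy of $(X,Z,Z')$ that is independent of $\xi$. Let $(Y_u^*,W^*)$ be the observations generated by this copy, with the same $A$ and $Z''$. By Lemma \ref{cont},
\[
\E|(Y_u,W)-(Y_u^*,W^*)|^2\le n(C\sigma^{-1/2}+\err).
\]
The function $L_A$ is convex. Its gradient at $(Y_u,W)$ is $\E[\Psi_A(X)\mid Y_u,W,\xi]$, which has mean squared norm at most $Cn$. Hence
\begin{equation}\label{q2}
\E L_A(Y_u,W)\le\E L_A(Y_u^*,W^*)+n(C\sigma^{-1/4}+\err).
\end{equation}
By independence and Lemma \ref{basic},
\[
\E L_A(Y_u^*,W^*)=\E\cF(\lambda,uI+\tau A)\le\cF(\lambda,uI)+\frac\tau2\E\langle A,S_{u+\tau}\rangle .
\]
Combining this with \eqref{pigeon}, \eqref{q1} and \eqref{q2} gives
\[
\E m^\T Am-\E\langle A,S_u\rangle\le n\sqrt\tau+n(C\sigma^{-1/4}+\err)/\tau .
\]
The lemma follows from \eqref{thermal} and the choice of $\tau$.
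\end{proof}

\begin{proof}[Proof of Proposition \ref{closure}]
For posterior replicas, $2\partial_\lambda\cF(\lambda,uI)=\E\langle T(X),T(X')\rangle$. By Lemmas \ref{wick} and \ref{conc}, this differs from $H(S_u)$ by at most $n(C\sigma^{-1/20}+C\sigma^C\delta^\kappa)$, for some $u\le2\sigma^{-1/10}$. Take $\sigma=\delta^{-\epsilon}$ with $\epsilon>0$ small enough.
\end{proof}

\section{Rank-one reduction and its converse}\label{s4}
We first prove the two bounds that hold at every SNR.

\begin{proposition}\label{reduce}
We have $\phi(\lambda)\le F_T(\lambda)\le\phi(\lambda)+C\delta^\kappa$.
\end{proposition}
\begin{proof}
At $(0,rI)$, the posterior is a product measure. Its mean $m$ has i.i.d.\ centered entries of variance $q=q(r)$, and $\langle T(x)\rangle=T(m)$. Thus $\partial_\lambda\cF(0,rI)=nq^p/(2p)$ and $S(0,rI)=qI$. By convexity,
\[
F_T(\lambda)\ge\psi(r)-\frac{rq}2+\frac{\lambda q^p}{2p}.
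\]
For $r=\lambda s^{p-1}$, Young's inequality $ps^{p-1}q\le(p-1)s^p+q^p$ shows that the right-hand side is at least $F^{\rm RS}(s,\lambda)$. This proves the lower bound.

For the upper bound, take $u$ from Proposition \ref{closure} and write $S=S(\lambda,uI)$. Since $\cF(0,Q)$ lies above the tangent plane at $(\lambda,uI)$, every $Q\succeq0$ satisfies
\begin{equation}\label{tangent}
nF_T(\lambda)\le\cF(\lambda,uI)\le\cF(0,Q)-\frac12\Tr(QS)+\frac\lambda2H(S)+Cn\delta^\kappa .
\end{equation}
The inequality of arithmetic and geometric means, applied in an eigenbasis of $S$, gives
\[
S^{\otimes p}\preceq\frac1p\sum_{k=1}^pI^{\otimes(k-1)}\otimes S^p\otimes I^{\otimes(p-k)} .
\]
The partial trace of $\Gamma_p$ over any $p-1$ factors is $(p-1)!\,\Gamma_1$. Hence
\[
H(S)\le\frac1p\Tr(\Gamma_1S^p)\le\frac1p\Tr S^p+n\delta .
\]
Choose $Q=\lambda S^{p-1}$ in \eqref{tangent}. This is an ordinary matrix power, so it commutes with $S$. If $s_1,\ldots,s_n\in[0,1]$ are the eigenvalues of $S$, then point 3) of Lemma \ref{basic} yields
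\[
nF_T(\lambda)\le\sum_{i=1}^nF^{\rm RS}(s_i,\lambda)+Cn\delta^\kappa\le n\phi(\lambda)+Cn\delta^\kappa .\qedhere
\]
\end{proof}

We now turn to the converse. Fix $\lambda>0$ and let $h(x):=x-\ln(1+x)$. This function is increasing and convex on $[0,\infty)$, and is comparable to $\min\{x,x^2\}$. It satisfies $h(\epsilon x)\ge\epsilon^2h(x)$ for $\epsilon\in[0,1]$. On positive semidefinite matrices, $\Tr h$ is increasing and convex. It is also superadditive, because $\det(I+A+B)\le\det(I+A)\det(I+B)$.

\begin{lemma}\label{curv}
There is $t_0\in(0,1/2]$, depending only on $p$, $\pP_X$ and $\lambda$, with the following property. Let $0<r\le\lambda$, and let $\Lambda$ be the conditional covariance of $T(X)$ given $\sqrt rX+Z'$. Write $q=q(r)$, $w=q'(r)$ and $a=\lambda q^{p-1}$. Then, for $0<t\le t_0$,
\[
\frac1n\E\Tr h(t\lambda\Lambda)\ge t^2a^2\Big(\frac w2+c\delta^2-Ct\Big).
\]
\end{lemma}
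\begin{proof}
Let $m_i$ and $v_i\le D^2$ be the posterior mean and variance of $X_i$. The pairs $(m_i,v_i)$ are i.i.d. Put $V=\diag(v_1,\ldots,v_n)$ and $\beta=\E\sqrt{v_1}$. Then $c\le(1-q)/D\le\beta\le\sqrt{1-q}$. Expanding $T$ about $m$ under the product posterior gives
\[
\Lambda=\sum_{k=1}^p\frac1{k!}B_kB_k^\T,\qquad B_k:=\nabla^kT(m)\,(V^{1/2})^{\otimes k}.
\]
With $N_k:=B_k^\T B_k$, superadditivity yields
\begin{equation}\label{super}
\Tr h(t\lambda\Lambda)\ge\sum_{k=1}^p\Tr h(t\lambda N_k/k!).
\end{equation}

Consider first $k\ge2$. Each entry of $B_k$ is a linear combination of products $\prod_{i\in b}\sqrt{v_i}\prod_{j\in e}m_j$, where $b$ and $e$ are disjoint, $|b|=k$ and $|e|=p-k$. The $m_j$ are centered. The component of order $p-k$ in the Hoeffding decomposition of $B_k$ is therefore $\beta^k\nabla^kT(m)$. By orthogonality of that decomposition, $\E N_k\succeq\beta^{2k}q^{p-k}\Gamma_k$. Since $\lambda q^{p-k}\ge a$, Jensen's inequality gives
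\begin{equation}\label{high}
\frac1n\E\Tr h(t\lambda N_k/k!)\ge ct^2a^2\gamma_k,\qquad\gamma_k:=\frac1n\Tr h(\Gamma_k).
\end{equation}
Applying Jensen's inequality to the top $n$ eigenvalues of $\Gamma_k$ also shows that
\begin{equation}\label{gam}
\|\Gamma_k\|_{(n)}\le Cn\sqrt{\gamma_k}.
\end{equation}

Now consider $k=1$. The derivative $\partial_iT(m)$ is independent of $v_i$. Hence $\lambda\E\Tr N_1=a(1-q)n$ and $\lambda\E\Tr(N_1V)=awn$. Put
\[
R:=\lambda\E N_1-a(1-q)I,\qquad\eta:=\|R\|_1/n\le2a,
\]
and choose a symmetric orthogonal matrix $O$ with $\Tr(OR)=n\eta$. For $N\succeq0$ and symmetric $\Theta$ with $\|\Theta\|_\op\le1/2$, both of size $n$, concavity of $\ln\det$ gives
\[
\Tr h(N)\ge\Tr(N\Theta)+\Tr\big(\Theta+\ln(I-\Theta)\big)\ge\Tr(N\Theta)-\frac12\Tr\Theta^2-n\|\Theta\|_\op^3 .
\]
Apply this with $N=t\lambda N_1$ and $\Theta=t(aV+\eta O)$. This is allowed for small $t_0$, since $\|\Theta\|_\op\le ta(D^2+2)$. We have
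\[
\E\Tr(N\Theta)=t^2\big(a^2wn+\eta\lambda\Tr(O\,\E N_1)\big),\qquad\E\Tr\Theta^2=t^2\big(a^2wn+2a\eta(1-q)\Tr O+\eta^2n\big),
\]
and therefore
\begin{equation}\label{low}
\frac1n\E\Tr h(t\lambda N_1)\ge\frac{t^2}2(a^2w+\eta^2)-Ct^3a^3 .
\end{equation}

It remains to compare $\eta$ with $\|\Gamma_1-I\|_1$. Let $\Omega_{ij}:=\E|\partial_i\partial_jT(X)|^2$. Expanding in monomials gives
\[
R_{ii}=a(1-q)\big((\Gamma_1)_{ii}-1\big),\qquad R_{ij}=a\beta^2(\Gamma_1)_{ij}+\lambda q^{p-2}(\E\sqrt{v_1}\,m_1)^2\,\Omega_{ij}\quad(i\ne j).
\]
In the second formula, the first term pairs equal monomials of $\partial_iT$ and $\partial_jT$. The second pairs a monomial of $\partial_iT$ containing $m_j$ with the monomial of $\partial_jT$ that has $m_i$ in its place. All other pairs have mean zero. The coefficient of $\Omega_{ij}$ is at most $a$, because $(\E\sqrt{v_1}\,m_1)^2\le q$. The diagonal and off-diagonal parts of $R$ have nuclear norms at most $n\eta$ and $2n\eta$. Hence
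\[
a\beta^2\|\Gamma_1-I\|_1\le3n\eta+a\|\Omega\|_1 .
\]
The numbers $\Omega_{ij}$ are the diagonal entries of $\Gamma_2$, so $\sum_{i,j}h(\Omega_{ij})\le n\gamma_2$. The entries exceeding $1$ thus have sum at most $Cn\gamma_2$, and the others have sum of squares at most $Cn\gamma_2$. As $\gamma_2\le C$, it follows that $\|\Omega\|_1\le Cn\sqrt{\gamma_2}$. Together with \eqref{gam}, this gives
\[
a^2\delta^2\le C\Big(\eta^2+a^2\sum_{k=2}^p\gamma_k\Big).
\]
Inserting \eqref{high} and \eqref{low} into \eqref{super} completes the proof.
\end{proof}

\begin{proposition}\label{converse}
Let $0<r\le\lambda$ and $0<t\le t_0$. Write $r_t=(1-t)r$, $q_t=q(r_t)$ and $a_t=\lambda q_t^{p-1}$. Then
\begin{equation}\label{conv}
F_T(\lambda)\ge\Phi(r,t)+ta_t^2(c\delta^2-Ct),
\end{equation}
where
\[
\Phi(r,t):=\psi(r)+\frac{\psi(r_t)-\psi(r)}t+\frac{\lambda q_t^p}{2p}+\frac t4a_t^2\,q'(r_t).
\]
\end{proposition}
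\begin{proof}
Let $\Lambda$ be the conditional covariance of $T(X)$ given $\sqrt{r_t}X+Z'$, so that $\E\Tr\Lambda=n(1-q_t^p)/p$. Gaussian inputs maximize mutual information for a given covariance. Observing $T(X)$ at SNR $t\lambda$ therefore adds at most $\frac12\E\ln\det(I+t\lambda\Lambda)$ to the mutual information. Equivalently,
\[
\cF(t\lambda,r_tI)\ge n\psi(r_t)+\frac{t\lambda nq_t^p}{2p}+\frac12\E\Tr h(t\lambda\Lambda).
\]
On the other hand, convexity gives $\cF(t\lambda,r_tI)\le tnF_T(\lambda)+(1-t)n\psi(r)$. Apply Lemma \ref{curv} at $r_t$ and divide by $tn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Inequality \eqref{upper} is Proposition \ref{reduce}. For \eqref{lower}, suppose first that $F^{\rm RS}(\cdot,\lambda)$ has a maximizer $s>0$, and set $r=\lambda s^{p-1}$. The derivative of the potential in $s$ has the sign of $q(r)-s$, and $q(r)<1$. So $s<1$ and $q(r)=s$. With $w=q'(r)$, Taylor's formula gives
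\[
\Phi(r,t)=\psi(r)-\frac{rs}2+\frac{\lambda s^p}{2p}+tr^2w\Big(\frac14-\frac12+\frac14\Big)+{\rm O}(t^2)=\phi(\lambda)+{\rm O}(t^2).
\]
Also $a_t\ge c$. Hence \eqref{conv} gives $F_T(\lambda)-\phi(\lambda)\ge ct\delta^2-Ct^2$. Taking $t$ to be a small multiple of $\delta^2$ proves \eqref{lower} with $\theta=4$.

A positive maximizer exists whenever $\lambda>\lambda_c$. To treat $\lambda=\lambda_c$, note that $\psi(r)=r^2/4+{\rm O}(r^3)$. For $p=2$, this implies $\lambda_c\le1$. If $p\ge3$, or if $p=2$ and $\lambda_c<1$, it shows that $F^{\rm RS}(s,\lambda)<0$ for small $s>0$, uniformly for $\lambda$ near $\lambda_c$. The maximizers then stay away from zero as $\lambda\downarrow\lambda_c$, and any limit point is a positive maximizer at $\lambda_c$.

The remaining case is $p=2$ and $\lambda=\lambda_c=1$, where $\phi(1)=0$. Using $q(r)=r+{\rm O}(r^2)$ and $q'(r)=1+{\rm O}(r)$, we find, uniformly in $t$,
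\[
\Phi(r,t)=\frac{r^2}4\big(1-(2-t)+(1-t)^2+t(1-t)^2\big)+{\rm O}(r^3)\ge-\frac{r^2t^2}4-Cr^3 .
\]
Since $a_t$ is comparable to $r$, inequality \eqref{conv} gives $F_T(1)\ge r^2(ct\delta^2-Ct^2-Cr)$. Take $t$ to be a small multiple of $\delta^2$, and then $r$ to be a small multiple of $\delta^4$. This yields $F_T(1)\ge c\delta^{12}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rigid}]
Theorem \ref{main} gives (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a). The function $F_T$ is convex, with $F_T(0)=0$ and
\[
F_T'(\lambda)=\frac1{2n}\E|\E[T(X)\mid Y]|^2\in\Big[0,\frac1{2p}\Big].
\]
Under (d), dominated convergence gives $F_T(\lambda_c)\to0=\phi(\lambda_c)$, which is (c). Under (b), convexity gives $F_T'(\lambda)\to\phi'(\lambda)$ at every $\lambda>0$ where $\phi$ is differentiable. At such a point, the envelope theorem gives $\phi'(\lambda)=s^*(\lambda)^p/(2p)$. This proves (d) and the last claim.
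\end{proof}

\section{Conclusion}
Among homogeneous multilinear models of a given order and power, with i.i.d.\ centered and bounded entries, we have shown that
\[
\frac1nI(X;Y)\le\frac{\lambda}{2p}-\phi(\lambda),
\]
and that asymptotic equality at all SNRs holds precisely when the defect \eqref{defect} vanishes. This identifies the structure that \cite{MR26} called for. A model in this class escapes the rank-one formula only by sharing its power unevenly among directions, or by concentrating some higher-order interaction in ${\rm O}(n)$ dimensions. Either feature strictly lowers the mutual information at and above $\lambda_c$, and makes estimation possible at some SNR below $\lambda_c$.

We have not computed the limiting free entropy when the defect stays positive, and we make no claim that the exponents $\kappa$ and $\theta$ are optimal. It would also be interesting to find the corresponding characterization for non-centered priors and for maps of mixed degree.

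\appendices

\section{Derivatives of dominated maps}\label{A1}
We prove Lemma \ref{deriv} by decoupling and iterating over flattenings, as is customary for matrix chaos \cite{dlPG,BLNvH}.

Let $A_1,\ldots,A_n$ be fixed matrices, $L=\sum_iX_iA_i$ and $R=\sum_iA_iA_i^\T$. We claim that
\begin{equation}\label{onestep}
\E\Big\|L^\T L-\sum_iA_i^\T A_i\Big\|_{(n)}\le C\big(\|R\|_{(n)}\Tr R\big)^{1/2}.
\end{equation}
Let $\Pi$ project onto the top $n$ eigenvectors of $R$. The positive semidefinite matrix $L^\T\Pi L$ has expected trace $\|R\|_{(n)}\le\Tr R$. So its deviation from its mean has expected nuclear norm at most $2(\|R\|_{(n)}\Tr R)^{1/2}$. The variables $X_iX_j$ for $i<j$ and $X_i^2-1$ are mutually orthogonal. Hence
\[
\E\|L^\T\Pi^\perp L-\E L^\T\Pi^\perp L\|_\Fr^2\le C\sum_{i,j}\|A_i^\T\Pi^\perp A_j\|_\Fr^2=C\|\Pi^\perp R\|_\Fr^2\le\frac Cn\|R\|_{(n)}\Tr R .
\]
The bound $\|\cdot\|_{(n)}\le\sqrt n\|\cdot\|_\Fr$ now gives \eqref{onestep}.

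Write $U(x)=B(x,\ldots,x)$, where $B$ is symmetric and $\ell$-linear. Its coefficients vanish on repeated indices. For $k\ge1$, $j\ge0$ and $k+j\le\ell$, define a matrix $L_{k,j}$ from $B$ as follows. Its columns are indexed by $k$ of the arguments, and its rows by the output coordinate and $j$ further arguments. The other $\ell-k-j$ arguments are evaluated at independent copies of $X$. Then $\E\|L_{k,j}\|_\Fr^2\le Cn$, and $L_{k,\ell-k}^\T L_{k,\ell-k}=c_k\Gamma_k(U)$ with $c_k=(\ell-k)!/(\ell!)^2$.

If $k+j<\ell$, condition on all but one of the copies. Then $L_{k,j}$ has the form $\sum_iX_iA_i$, with
\[
\sum_iA_i^\T A_i=L_{k,j+1}^\T L_{k,j+1},\qquad\sum_iA_iA_i^\T=L_{k+1,j}L_{k+1,j}^\T .
\]
Recall that $\|\Gamma_{k+1}(U)\|_{(n)}\le p!\,n\delta$. Downward induction on $k+j$, using \eqref{onestep} and the Cauchy--Schwarz inequality, therefore gives
\begin{equation}\label{dec}
\E\|L_{k,j}^\T L_{k,j}-c_k\Gamma_k(U)\|_{(n)}\le\err n .
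\end{equation}

To return to $\nabla^kU(X)$ for $k<\ell$, color the coordinates independently and uniformly with $\ell-k$ colors. Let $X^{[i]}$ be $X$ with all coordinates not of color $i$ set to zero. Since $B$ vanishes on repeated indices, $\nabla^kU(X)$ is a constant $b_k\le C$ times the average over colorings of $B(\cdot,\ldots,\cdot,X^{[1]},\ldots,X^{[\ell-k]})$. For each coloring, the latter matrix has the law of a conditional expectation of $L_{k,0}$. Thus, for every convex function $\chi$,
\[
\E\chi(\nabla^kU(X))\le\E\chi(b_kL_{k,0}).
\]
For $k=\ell$, this is an equality with $b_\ell=\ell!$.

Point 1) of the lemma follows from \eqref{dec} with the convex function $\chi(L)=\|LL^\T\|_{(n)}$.

For point 2), let $\chi(L)$ be the squared Frobenius distance from $L$ to the set $\{\|\cdot\|_\op\le\rho\}$. It is convex and is at most $\Tr(L^\T L-\rho^2I)_+$. Choose $\rho^2=b_1^2c_1\,p!$. We have $\Gamma_1(U)\preceq p!\,I+p!\,(\Gamma_1(T)-I)$, and $\|\cdot\|_{(n)}=\|\cdot\|_1$ on $n\times n$ matrices. Hence \eqref{dec} gives $\E\chi(b_1L_{1,0})\le\err n$. We may take $\bar J(X)$ to be the nearest point of that set to $\nabla U(X)$.

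\section{The defect of Tucker models and tensor networks}\label{A2}
We prove Proposition \ref{examples}. In the model \eqref{tucker}, a derivative of order $k$ vanishes unless its variables lie in $k$ distinct rows of $X$. Derivatives belonging to different sets of rows are orthogonal. For a given set of rows, listed in increasing order, their Gram matrix is $\binom{N-k}{p-k}\binom{N-1}{p-1}^{-1}G_k$. Each derivative occurs $k!$ times in $\nabla^kT$. Hence $\Gamma_1=I_N\otimes G_1$, and the nonzero eigenvalues of $\Gamma_k$ are those of
\[
k!\tbinom{N-k}{p-k}\tbinom{N-1}{p-1}^{-1}G_k,
\]
each repeated $\binom Nk$ times. The prefactor is ${\rm O}(N^{1-k})$, and $\|G_k\|_\op\le\Tr G_k=M$. This gives point 1).

For the diagonal core, $G_1=I_M$ and $\|G_k\|_\op=1$ for $k<p$, while $G_p$ has rank one. The terms with $2\le k<p$ therefore contribute ${\rm O}(1/N)$ to the defect. The matrix $\Gamma_p$ has $\binom Np$ equal nonzero eigenvalues with sum $(p-1)!\,n$. This gives point 2).

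For a tensor network, let $A$ be a set of $k$ factors. Let $\partial_AT$ be the matrix of derivatives with respect to one entry of each factor in $A$, and put $\Gamma_A=\E[\partial_AT^\T\partial_AT]$. Its trace is $n/p$. Different sets $A$ give orthogonal derivatives. Up to zero eigenvalues, $\Gamma_k$ is thus the direct sum of the matrices $k!\,\Gamma_A$ over $|A|=k$.

We can write $\partial_AT=LK$. Here $K$ is the deterministic matrix that performs the partial contraction of $A$, and $L$ contracts the result with the other factors. The $n_A$ rows of $K$ are indicator vectors of disjoint sets of equal size, so $KK^\T$ is a multiple of the identity. Two distinct columns of $L$ differ either in an output index or in an index of a factor outside $A$. In the first case they have disjoint supports, and in the second they involve distinct monomials. All columns have the same mean squared norm, so $\E L^\T L$ is also a multiple of the identity.

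Consequently, $\Gamma_A$ has exactly $n_A$ nonzero eigenvalues, all equal to $n/(pn_A)$. It follows that
\[
\|\Gamma_1-I\|_1=\sum_f|n/p-n_{\{f\}}|,\qquad\|\Gamma_A\|_{(n)}=\frac np\min\{1,n/n_A\}.
\]
There are at most $2^p$ sets $A$, so this gives point 3).

{\small
\begin{thebibliography}{99}
\bibitem{tensorPCA} A. Montanari and E. Richard, ``A statistical model for tensor PCA,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2014.
\bibitem{LelargeMiolane} M. Lelarge and L. Miolane, ``Fundamental limits of symmetric low-rank matrix estimation,'' \emph{Probab. Theory Related Fields}, vol. 173, 2019.
\bibitem{spikedtensor} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborov\'a, ``Statistical and computational phase transitions in spiked tensor estimation,'' in \emph{IEEE ISIT}, 2017.
\bibitem{ai} J. Barbier and N. Macris, ``The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, vol. 174, 2019.
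\bibitem{LBM} C. Luneau, J. Barbier, and N. Macris, ``Mutual information for low-rank even-order symmetric tensor estimation,'' arXiv:1904.04565.
\bibitem{CMX} H.-B. Chen, J.-C. Mourrat, and J. Xia, ``Statistical inference of finite-rank tensors,'' arXiv:2104.05360.
\bibitem{RR} R. Rossetti and G. Reeves, ``Statistical limits for finite-rank tensor estimation,'' arXiv:2506.06749.
\bibitem{CHL} W.-K. Chen, M. Handschy, and G. Lerman, ``Phase transition in random tensors with multiple independent spikes,'' arXiv:1809.06790.
\bibitem{reeves} G. Reeves, ``Information-theoretic limits for the matrix tensor product,'' arXiv:2005.11273.
\bibitem{BKR26} J. Barbier, J. Ko, and A. A. Rahman, ``A multiscale cavity method for sublinear-rank symmetric matrix factorization,'' \emph{Math. Stat. Learn.}, vol. 9, pp. 1--68, 2026.
\bibitem{PBM} F. Pourkamali, J. Barbier, and N. Macris, ``Matrix inference in growing rank regimes,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
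\bibitem{MR26} R. Hussein Morsi and A. A. Rahman, ``Equivalence of fixed-rank and rank-one even-order symmetric tensor factorization,'' arXiv:2609.06971.
\bibitem{payaro} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{RPD} G. Reeves, H. D. Pfister, and A. Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{IEEE ISIT}, 2018.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{CSW} Y. Carmon, S. Shamai, and T. Weissman, ``Comparison of the achievable rates in OFDM and single carrier modulation with i.i.d. inputs,'' arXiv:1306.5781.
\bibitem{CD} S. Chatterjee and A. Dembo, ``Nonlinear large deviations,'' \emph{Adv. Math.}, vol. 299, 2016.
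\bibitem{eldan} R. Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct. Anal.}, vol. 28, 2018.
\bibitem{pinning} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{barbier} J. Barbier, ``Overlap matrix concentration in optimal Bayesian inference,'' \emph{Inf. Inference}, vol. 10, 2021.
\bibitem{BM} A. Basak and S. Mukherjee, ``Universality of the mean-field for the Potts model,'' \emph{Probab. Theory Related Fields}, vol. 168, 2017.
\bibitem{NP} D. Nualart and G. Peccati, ``Central limit theorems for sequences of multiple stochastic integrals,'' \emph{Ann. Probab.}, vol. 33, 2005.
\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
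\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{BLNvH} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac, and R. van Handel, ``Matrix chaos inequalities and chaos of combinatorial type,'' in \emph{ACM STOC}, 2025.
\end{thebibliography}
}

\end{document}
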